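\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{{\mathbb R}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Id}{\mathrm{Id}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title[Change point testing at any speed of mean reversion]{Change point testing for a periodic mean reversion process with arbitrary speed of reversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the likelihood ratio test for a change in the drift of
\[
dX_t=(L(t)-\alpha X_t)dt+\sigma dB_t,
\]
where $L$ is a combination of $p$ periodic functions. The known extreme value limit of the test statistic requires a fixed $\alpha>0$. For models with an intercept we prove a Gumbel limit theorem which is uniform down to $\alpha=0$. At the unit root the number of degrees of freedom in the centering is $p+4$ instead of $p+1$, and the classical test rejects a true hypothesis with probability tending to one. We determine the whole transition and obtain uniformly valid critical values. We also find the limit laws for trending and for explosive processes, so that every real drift parameter is covered.
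\end{abstract}
\maketitle

\section{Introduction}
When the time of a possible parameter change is unknown, the likelihood ratio is maximized over all candidate times, and critical values come from an extreme value theorem of the type found by Darling and Erd\H{o}s \cite{DE}. Horv\'ath \cite{Hor} carried this out for normal observations, and Davis, Huang and Yao \cite{DHY} for stationary autoregressions. The monograph \cite{CH} gives an account of the theory.

This paper is concerned with the generalized Ornstein-Uhlenbeck process
\begin{equation}\label{sde}
dX_t=(L(t)-\alpha X_t)\,dt+\sigma\,dB_t,\qquad L(t)=\sum_{i=1}^p\mu_i\varphi_i(t),
\end{equation}
observed continuously on $[0,T]$. The periodic functions $\varphi_i$ and the constant $\sigma>0$ are known, and $X_0$ has a fixed law and is independent of the Brownian motion $B$. The null hypothesis says that $\theta=(\mu,\alpha)$ does not change. Dehling, Franke, Kott and Kulperger \cite{DFKK} computed the likelihood ratio statistic for this problem. Their Theorem~2 states that, for fixed $\alpha>0$, its maximum has a Gumbel limit with a centering of the form
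\[
2\log\log T+(p+1)\log\log\log T+\text{constant}.
\]
Later papers on this model treat the estimation of the change point \cite{CMN}, multiple change points \cite{NF} and sequential detection \cite{LNR}. As far as we know, this work also keeps $\alpha>0$ fixed.

Prices often revert slowly, if at all, so one would like to know whether the test survives without this assumption. For random coefficient autoregressions, Horv\'ath and Trapani \cite{HT} and Horv\'ath, Trapani and VanderDoes \cite{HTV} showed that the Darling-Erd\H{o}s limit is the same in the stationary and nonstationary cases. There the randomness of the coefficient keeps the estimators asymptotically normal, which fails for \eqref{sde} at $\alpha=0$. For ordinary autoregressions near a unit root, Pang, Chong, Zhang and Liang \cite{PCZL} studied the estimation of a break. We are not aware of an extreme value theorem for the likelihood ratio test in that situation.

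We show that the limit does change. Suppose that the model contains an intercept. If $\alpha=0$ and $L$ has mean zero, then the coefficient $p+1$ above has to be replaced by $p+4$, and the increase is caused by the end of the sample. The effect is felt far from the unit root: for $\alpha=T^{-\varepsilon}$, with any $\varepsilon>0$, the size of the classical test tends to one. Our main result is a single limit theorem which contains the case of fixed $\alpha>0$, the unit root, and all rates in between. Its centering can be estimated from the data.

The main step is an exact boundary crossing estimate for the likelihood ratio statistic of Dickey and Fuller \cite{DF}, computed backwards in time. We combine It\^o's formula with the method of mixtures of likelihood ratios, which is due to Robbins and Siegmund \cite{RS} and Lai and Siegmund \cite{LS}. The reduction to the two ends of the sample follows the pattern of \cite{DHY} and \cite{DFKK}.

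Section~2 introduces the statistic and states the results. Theorem~1 is the uniform limit theorem, and Theorem~2 covers trending and explosive processes. They are proved in Sections~3 and~4.

\section{Generalized likelihood ratio test}
As in \cite{DFKK}, the components of $\varphi=(\varphi_1,\dots,\varphi_p)^\top$, $p\ge1$, have period $\nu$ and are orthonormal in $L^2([0,\nu],dt/\nu)$, and $T=n\nu$ with an integer $n$. We say that the model \emph{has an intercept} if their span contains the constants. Put $d=p+1$ and $\bar L=\nu^{-1}\int_0^\nu L(t)dt$. With the regressor $z_t=(\varphi(t)^\top,-X_t)^\top$, define for an interval $J$
\[
R(J)=\int_Jz_t\,dB_t,\qquad Q(J)=\int_Jz_tz_t^\top dt,\qquad Z(J)=R(J)^\top Q(J)^{-1}R(J).
\]
Let $\Lambda_T(\tau)$ be twice the log-likelihood ratio for a change at time $\tau$, all likelihoods being maximized over $\R^d$. By \cite[Proposition 2.2]{DFKK}, under the null hypothesis
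\begin{equation}\label{rep}
\Lambda_T(\tau)=Z[0,\tau]+Z[\tau,T]-Z[0,T].
\end{equation}
This identity is algebraic and holds for every real $\alpha$. The test statistic is
\[
M_T=\sup_{2\nu\le\tau\le T-2\nu}\Lambda_T(\tau).
\]

\begin{remark}
In continuous time something has to be removed at the ends. Indeed, $Z[0,\tau]\ge(\int_0^\tau X\,dB)^2/\int_0^\tau X^2dt$, which is unbounded as $\tau\downarrow0$ by a time change and the law of the iterated logarithm. Hence $\sup_{0<\tau<T}\Lambda_T(\tau)=\infty$ almost surely. Theorem~2 of \cite{DFKK}, which is stated for the full supremum, has to be read as a statement about a statistic such as $M_T$.
\end{remark}

Fix $K\ge1$. If the model has an intercept, let
\[
\Theta_T=\{(\mu,\alpha):\ |\mu|\le K,\ 0\le\alpha\le K,\ \bar L^2\le K(\alpha+1/T)\}.
\]
The last condition prevents a deterministic trend from dominating the noise. For large $K$ it holds whenever the mean level $\bar L/\alpha$ stays bounded. Without an intercept, let $\Theta_T=\{|\mu|\le K,\ 1/K\le\alpha\le K\}$. In both cases every fixed $\theta$ with $\alpha>0$ belongs to $\Theta_T$ if $K$ is large. Write $\ell=\log\log n$ and
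\begin{gather*}
b_T=2\ell+(p+1)\log\ell-2\log\Gamma\big(\tfrac{p+1}2\big),\qquad
m_T(\alpha)=\frac1{\min\{1,\max(\alpha\nu,1/n)\}},\\
\delta_T(\alpha)=\frac{\sqrt2\,\Gamma(\frac72)\Gamma(\frac{p+1}2)}{\Gamma(\frac{p+6}2)}\;
\ell^{3/2}\,\frac{\log m_T(\alpha)}{\log n},\qquad
b_T(\alpha)=b_T+2\log(1+\delta_T(\alpha)).
\end{gather*}
Thus $m_T(\alpha)\in[1,n]$ is the relaxation time of the process, counted in periods. Throughout, $G$ is a random variable with $\P(G\le x)=\exp(-2e^{-x/2})$.

\begin{theorem}\label{th1}
Under the null hypothesis, as $T\to\infty$,
\[
\sup_{\theta\in\Theta_T}\ \sup_{x\in\R}\ \big|\P_\theta(M_T-b_T(\alpha)\le x)-\P(G\le x)\big|\longrightarrow0 .
\]
The same holds with $b_T(\hat\alpha_T)$ in place of $b_T(\alpha)$, where $\hat\alpha_T$ is the maximum likelihood estimator from the whole sample.
\end{theorem}

For fixed $\alpha>0$ we have $\delta_T(\alpha)\to0$, and we recover the limit in \cite{DFKK}, whose constants are $b_T+o(1)$ and $1+o(1)$. For $\alpha=O(1/T)$ we get instead
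\[
b_T(\alpha)=2\ell+(p+4)\log\ell+2\log\frac{\sqrt2\,\Gamma(\frac72)}{\Gamma(\frac{p+6}2)}+o(1).
\]
The following consequence of Theorem~1 is immediate.

\begin{corollary}
Let $0<\gamma<1$ and $\P(G>x_\gamma)=\gamma$. Uniformly in $\theta\in\Theta_T$,
\begin{align*}
\P_\theta(M_T>b_T(\hat\alpha_T)+x_\gamma)&=\gamma+o(1),\\
\P_\theta(M_T>b_T+x_\gamma)&=1-(1-\gamma)^{1+\delta_T(\alpha)}+o(1).
\end{align*}
In particular, the classical critical value is asymptotically correct along a sequence $\theta_T\in\Theta_T$ if and only if $\log m_T(\alpha_T)=o(\ell^{-3/2}\log n)$.
\end{corollary}

The correction raises the critical value by at most $3\log\ell+O(1)$, so its leading term $2\ell$ is unchanged. We turn to the parameters for which the process escapes to infinity.

\begin{theorem}\label{th2}
Let the null hypothesis hold with a fixed $\theta$.

{\rm(a)} If the model has an intercept, $\alpha=0$ and $\bar L\ne0$, then
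\[
M_T-b_T-2\log\frac{p+3}{p+1}\ \xrightarrow{\mathcal D}\ G.
\]

{\rm(b)} If $\alpha<0$ and $b_T'=2\log(|\alpha|T)+\log\log(|\alpha|T)-\log\pi$, then
\[
M_T-b'_T\ \xrightarrow{\mathcal D}\ G+2\log\int_0^1\exp\Big(\frac{|W^0(s)|^2}{2s(1-s)}\Big)ds,
\]
where $W^0$ is a $p$-dimensional Brownian bridge independent of $G$.
\end{theorem}

In case (a) the process acts as a linear trend, and the result parallels those for polynomial regression in \cite{Jar} and \cite{AHHK}. For models with an intercept, the two theorems give the limit law for every $\theta\in\R^{p+1}$. We claim no uniformity in Theorem~2, and we do not treat $\alpha=0$ without an intercept.

\section{Proof of Theorem 1}
After rescaling time and space and enlarging $K$, we may assume $\nu=\sigma=1$. We condition on $X_0$ and treat it as a fixed number. The letter $C$ denotes constants which may change from line to line.

We write $F=O_*(r)$ if $(\E|F|^k)^{1/k}\le C_kr$ for every $k\ge1$, with constants independent of $T$, of $\theta\in\Theta_T$ and of the intervals involved. The maximum of $N$ variables which are $O_*(1)$ is $O_*(N^\varepsilon)$ for every $\varepsilon>0$. A range $r\le t\le 2r$ is called a \emph{window}.

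The statistic $Z(J)$ is invariant under invertible linear maps of the regressor. If $Z_\varphi(J)$ is the statistic formed with $\varphi$ alone, then
\begin{equation}\label{split}
Z(J)=Z_\varphi(J)+\frac{S(J)^2}{I(J)},\qquad I(J)=\min_{c\in\R^p}\int_J(X-c^\top\varphi)^2dt,
\end{equation}
where $S(J)=\int_JX\,dB-(\int_JX\varphi\,dt)^\top(\int_J\varphi\varphi^\top dt)^{-1}\int_J\varphi\,dB$. We compare such statistics by means of the elementary inequality
\begin{multline}\label{pert}
|R^\top Q^{-1}R-\tilde R^\top\tilde Q^{-1}\tilde R|\\
\le\|Q^{-1}\|\,(|R|+|\tilde R|)\,|R-\tilde R|+|\tilde R|^2\|Q^{-1}\|\,\|\tilde Q^{-1}\|\,\|Q-\tilde Q\|.
\end{multline}

\begin{lemma}\label{mom}
Let $X$ solve \eqref{sde} with any $\alpha\ge0$ and any $\mu$. Let $J_0\subset J_1$ be intervals, $r=|J_0|$, and suppose that the eigenvalues of $r^{-1}\int_{J_i}\varphi\varphi^\top dt$, $i=0,1$, lie in $[1/C,C]$.

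{\rm(i)} We have $1/I(J_0)=O_*((1+\alpha r)/r^2)$, with constants depending only on $p$.

{\rm(ii)} Let $v>0$, and let $c$ be a random vector determined by the past at the left endpoint of $J_1$. Assume $1/I(J_0)=O_*(1/v)$ and $\int_{J_1}(X-c^\top\varphi)^2dt=O_*(v)$. If $R$ and $Q$ are formed with the standardized regressor $(\varphi/\sqrt r,\,(X-c^\top\varphi)/\sqrt v)$, then
\[
\sup_{J_0\subset J\subset J_1}\big(|R(J)|+\|Q(J)\|+\|Q(J)^{-1}\|+Z(J)\big)=O_*(1).
\]
\end{lemma}

\begin{proof}
(i) Suppose first that $\alpha r\le1$, and identify $J_0$ with $[0,r]$. Given the past, $X$ is a fixed function plus the image of white noise under $(A_\alpha f)(t)=\int_0^te^{-\alpha(t-s)}f(s)ds$. The singular values of $A_0$ on $L^2[0,r]$ are $r/(\pi(j-\frac12))$, and $A_0=(1+\alpha A_0)A_\alpha$. So the $j$th singular value of $A_\alpha$ is at least $r/(2\pi j)$. Projecting off $\varphi$ is a perturbation of rank at most $p$. Since a noncentral chi-square law dominates the central one, $I(J_0)$ is stochastically larger than $r^2\chi^2_j/(2\pi(j+p))^2$ for every $j$. This gives all negative moments.

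In general, cut $J_0$ into $k=\lceil\alpha r\rceil$ equal parts $J^i$. Then $I(J_0)\ge\sum_iI(J^i)$, so $1/I(J_0)\le k^{-2}\sum_i1/I(J^i)=O_*(k/r^2)$.

(ii) We have $\operatorname{tr}Q(J_1)=O_*(1)$. This bounds $Q$, and it bounds $R$ by the Burkholder-Davis-Gundy inequality. Finally, $\|Q(J)^{-1}\|\le(\operatorname{tr}Q(J_1))^p/\det Q(J_0)$ and $\det Q(J_0)\ge C^{-p}I(J_0)/v$.
\end{proof}

From now on $m=m_T(\alpha)$ and $\omega=\exp(\ell^2)$. Note that $\omega^{-\varepsilon}\log T\to0$ for every $\varepsilon>0$.

\begin{lemma}\label{crude}
For $\theta\in\Theta_T$ and $2\le r\le T$,
\begin{gather}
\sup_{r\le t\le\min(2r,T)}\big(Z[0,t]+Z[T-t,T]\big)=O_*(1),\label{win}\\
\sup_{t\le T/\omega}\big(|Z[t,T]-Z[0,T]|+|Z[0,T-t]-Z[0,T]|\big)=O_*(\omega^{-1/2}).\label{long}
\end{gather}
Moreover, $\hat\alpha_T-\alpha=O_*((Tm)^{-1/2})$.
\end{lemma}

\begin{proof}
Let $h$ be the periodic solution with mean zero of $h'=L-\bar L-\alpha h$. Its Fourier series shows that $\sup|h|\le C$. The process $\xi=X-h$ solves $d\xi=(\bar L-\alpha\xi)dt+dB$. On $\Theta_T$ we have $\alpha\le K/m$, $\min(T,1/\alpha)\le m$ and $|\bar L|\le Cm^{-1/2}$. Hence $\xi_t=O_*(\sqrt m)$ and $\bar L-\alpha\xi_t=O_*(m^{-1/2})$ for $t\le T$. If $J_1\subset[0,T]$ has left endpoint $t_0$ and length at most $2r$, it follows that
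\begin{equation}\label{loc}
\sup_{t\in J_1}|X_t-X_{t_0}-(B_t-B_{t_0})|=O_*(1+rm^{-1/2}).
\end{equation}
Thus Lemma~\ref{mom} applies with $v=r\min(r,m)$. We take $c^\top\varphi=X_{t_0}$ if $r<m$ and there is an intercept, and $c=0$ otherwise; without an intercept, $m\le K$. This proves \eqref{win}.

For \eqref{long} take $J_0=[T/4,3T/4]$, $J_1=[0,T]$, $c=0$ and $v=Tm$. On the two end pieces of length $T/\omega$ the standardized $Q$ is $O_*(1/\omega)$, and so $R$ is uniformly $O_*(\omega^{-1/2})$. Now use \eqref{pert}. The last claim follows from $(\hat\alpha_T-\alpha)^2I[0,T]\le Z[0,T]$.
\end{proof}

On intervals much shorter than $m$, the statistic $Z$ will be approximated by the following Brownian functional. Let $(Y,V)$ be a two-sided standard Brownian motion in $\R\times\R^{p-1}$ which vanishes at time $0$. For $J=[s,t]$, let $\bar Y_J$ be the average of $Y$ over $J$, and put
\begin{gather*}
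I_J=\int_J(Y_u-\bar Y_J)^2du,\qquad S_J=\tfrac12\big[(Y_t-\bar Y_J)^2-(Y_s-\bar Y_J)^2-|J|\big],\\
\zeta(J)=\frac{(Y_t-Y_s)^2+|V_t-V_s|^2}{2|J|}+\frac{S_J^2}{2I_J}.
\end{gather*}
Apart from the term in $V$, the quantity $2\zeta(J)$ is $Z(J)$ for $X=B=Y$ and $\varphi=1$. For $J=[0,1]$ we write $\bar Y,I,S,\zeta$. Define
\begin{gather*}
D_+=\frac p2+\frac{(Y_1-\bar Y)^2}{2I},\qquad D_-=\frac p2+\frac{\bar Y^2}{2I}-\frac SI,\\
E_\eta=\Big\{\sup_{\eta\le t\le1}\zeta[1-t,1]<y\Big\},\qquad \kappa=\frac{2^{3/2}\Gamma(\frac72)}{\Gamma(\frac{p+6}2)}.
\end{gather*}
The variables $D_+$ and $D_-$ will appear as the drifts of $e^\zeta$ when the interval grows to the right and to the left.

\begin{proposition}\label{expmom}
As $y\to\infty$,
\[
\E[e^\zeta;\zeta<y]=O(y^{(p+2)/2}),\qquad \E[e^\zeta D_+;\zeta<y]=o(y^{(p+4)/2}),
\]
and $\E[e^\zeta D_-;E_\eta]=(\kappa+o(1))\,y^{(p+4)/2}$ uniformly in $\exp(-y^3)\le\eta\le1$.
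\end{proposition}

\begin{proof}
\emph{Step 1: truncation.} For large constants $C_1,C_2>8$ consider the event
\[
\Omega_y=\big\{(C_1y)^{-1}\le I\le C_1y,\quad \bar Y^2+(Y_1-\bar Y)^2\le C_2\sqrt{yI}\big\}.
\]
We claim that $\P(\Omega_y^c)=O(e^{-2y})$. For the bounds on $I$ this follows from $I\le\sup_{[0,1]}Y^2$ and the classical formula $\E e^{-s^2I/2}=(s/\sinh s)^{1/2}$. Averaging over $[0,\delta]$ gives $|\bar Y|\le\sup_{s\le\delta}|Y_s|+\sqrt{I/\delta}$ for $0<\delta\le1$. By a union bound over dyadic $\delta$, outside an event of probability $O(e^{-2y})$ we have $\sup_{s\le\delta}|Y_s|\le C\sqrt{y\delta}$ for all $\delta\in[(C_1y)^{-1},1]$. The choice $\delta=\sqrt{I/(C_1y)}$ gives the bound on $\bar Y$, and $Y_1-\bar Y$ is treated symmetrically.

As $D_\pm$ are square integrable, $\Omega_y^c$ contributes $O(1)$ to each of the three expectations. On $\Omega_y$ we have $|D_\pm|\le Cy$.

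\emph{Step 2: mixing over the drift.} For $\vartheta=(g,a,w)\in\R\times\R\times\R^{p-1}$, let $\P^\vartheta$ be the law on $[0,1]$ under which $Y$ has drift $g-aY$ and $V$ has drift $w$. By Girsanov's theorem its density is $\exp(\zeta-\Delta_\vartheta/2)$, where
\[
\Delta_\vartheta=(g-a\bar Y-Y_1)^2+I\,(a+S/I)^2+|w-V_1|^2 .
\]
Integrate this density over $\{\vartheta:\Delta_\vartheta\le y\}$. For bounded $F$ vanishing outside $\Omega_y\cap\{\zeta<y\}$, Fubini's theorem gives
\begin{equation}\label{mix}
\E[e^\zeta F]=\frac{(2\pi)^{-d/2}}{\P(\chi^2_d\le y)}\int_{\R^d}\E^\vartheta\big[\sqrt I\,F;\ \Delta_\vartheta\le y\big]\,d\vartheta .
\end{equation}
On $\Omega_y\cap\{\zeta<y,\ \Delta_\vartheta\le y\}$ we have $|a|\sqrt I\le3\sqrt y$ and $|g|\le|a\bar Y|+3\sqrt y$. Consequently
\[
\sqrt I\le\frac{C\sqrt y}{1+|a|},\qquad|a|\le Cy,\qquad|g|\le C\sqrt{y(1+|a|)},\qquad|w|\le3\sqrt y .
\]
So, for every $\varepsilon>0$, the part $|a|\le\varepsilon y$ of the integral in \eqref{mix} is bounded in modulus by
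\begin{equation}\label{small}
C\sup|F|\;y^{(p+1)/2}\int_0^{\varepsilon y}(1+a)^{-1/2}da\le C\sqrt\varepsilon\,y^{(p+2)/2}\sup|F|.
\end{equation}
Taking $\varepsilon$ to be a large constant proves the first assertion.

For the other two, $F$ is $D_\pm$ times an indicator, and \eqref{small} is $O(\sqrt\varepsilon\,y^{(p+4)/2})$. On $|a|>\varepsilon y$ substitute
\[
a=yA,\quad g=a\rho,\quad w=\sqrt y\,u,\qquad d\vartheta=y^{(p+3)/2}|A|\,dA\,d\rho\,du .
\]
The point $(A,\rho,u)$ ranges over a bounded set depending only on $\varepsilon$, and $y^{-1/2}\sqrt I\,|F|$ is bounded there on $\{\Delta_\vartheta\le y\}$. By bounded convergence it is enough to find limits in $\P^\vartheta$-probability for fixed $(A,\rho,u)$, along an arbitrary choice of $\eta=\eta(y)$.

\emph{Step 3: the limit.} If $A<0$, then $Y_1$ is normal with a variance growing exponentially in $y$. Hence $\P^\vartheta(\zeta<y)\le\P^\vartheta(Y_1^2<2y)\to0$.

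Let $A>0$. Then $Y_t-\rho=-\rho e^{-at}+\int_0^te^{-a(t-s)}dB_s$ for a $\P^\vartheta$-Brownian motion $B$. Computing means and variances gives $Y_1\to\rho$, $\bar Y=\rho+O_P(1/a)$ and $a\int_0^1(Y-\rho)^2dt\to(1+\rho^2)/2$. Therefore
\begin{gather*}
yI\to\frac{1+\rho^2}{2A},\qquad S\to-\frac{1+\rho^2}2,\qquad
\frac\zeta y\to\Phi:=\frac{A(1+\rho^2)}4+\frac{|u|^2}2,\\
\frac{D_+}y\to0,\qquad\frac{D_-}y\to\frac{A(1+2\rho^2)}{1+\rho^2}.
\end{gather*}
This proves the second assertion. If $\Phi>1$, then $\P^\vartheta(E_\eta)\to0$. If $\Phi<1$, the limit of $yI$ exceeds $(1+\rho^2)^2/8$, so $\P^\vartheta(\Omega_y)\to1$. We show that in this case also $\P^\vartheta(E_\eta\cap\{\Delta_\vartheta\le y\})\to1$.

For $J=[s,t]$, let $Z^\vartheta(J)$ be the statistic $Z(J)$ for $X=Y$, $\varphi=1$ and the Brownian motion $B$, plus $|V_t-V_s-w|J||^2/|J|$. Then $\Delta_\vartheta=Z^\vartheta[0,1]$. Splitting $d(Y,V)$ into drift and noise, the triangle inequality gives
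\begin{equation}\label{tri}
\sqrt{2\zeta(J)}\le\Big(a^2\int_0^1(Y-\rho)^2dt+|w|^2\Big)^{1/2}+\sqrt{Z^\vartheta(J)},\qquad J\subset[0,1].
\end{equation}
The expression in parentheses is $2y\Phi+o_P(y)$. Apply Lemma~\ref{mom} with $J_0=[1-r,1]$, $J_1=[1-2r,1]$ and $v=r^2/(1+ar)$, where $r=2^{-j}$, $j\ge1$. Take $c=\rho$ if $ar\ge1$, and $c=Y_{1-2r}$ otherwise. The hypothesis of (ii) holds because $\int_0^1(Y-\rho)^2dt=O_*(1/a)$, and $Y_t-\rho=O_*(a^{-1/2})$ for $t\ge1/2$. Since $O(y^3)$ windows cover $[\eta,1]$, we get $\sup_{\eta\le t\le1}Z^\vartheta[1-t,1]=o_P(y)$, as required.

Letting $\varepsilon\to0$, we conclude that $y^{-(p+4)/2}\E[e^\zeta D_-;E_\eta]$ converges to
\begin{align*}
&(2\pi)^{-d/2}\int_{A>0,\ \Phi<1}\frac{A^{3/2}(1+2\rho^2)}{\sqrt{2(1+\rho^2)}}\,dA\,d\rho\,du\\
&\qquad=(2\pi)^{-d/2}\,\frac{64}{5\sqrt2}\int_\R\frac{1+2\rho^2}{(1+\rho^2)^3}\,d\rho\int_{\R^{p-1}}\Big(1-\frac{|u|^2}2\Big)_+^{5/2}du .
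\end{align*}
The last two integrals equal $5\pi/8$ and $(2\pi)^{(p-1)/2}\Gamma(\frac72)/\Gamma(\frac{p+6}2)$. The product is $\kappa$.
\end{proof}

Define the two crossing rates
\[
\lambda_0(y)=\frac{y^{d/2}e^{-y}}{\Gamma(d/2)},\qquad\lambda_1(y)=\kappa\,y^{(p+4)/2}e^{-y}.
\]
The Darling-Erd\H{o}s theorem for a standard Brownian motion $W$ in $\R^d$, $d\ge1$ (see \cite[Lemma 2.2]{Hor}), can be stated as follows. If $y\to\infty$, $H=H(y)\ge0$ and $H\lambda_0(y)$ stays bounded, then
\begin{equation}\label{de}
\P\Big(\sup_{1\le t\le e^H}\frac{|W_t|^2}{2t}<y\Big)=\exp(-H\lambda_0(y))+o(1).
\end{equation}
The next proposition is its counterpart at the unit root.

\begin{proposition}\label{ur}
If $y\to\infty$, $H=H(y)\ge0$ and $H\lambda_1(y)$ stays bounded, then
\begin{gather*}
\P\Big(\sup_{1\le t\le e^H}\zeta[-t,0]<y\Big)=\exp(-H\lambda_1(y))+o(1),\\
\P\Big(\sup_{1\le t\le e^H}\zeta[0,t]<y\Big)\to1.
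\end{gather*}
\end{proposition}

\begin{proof}
Let $\zeta_t=\zeta[-t,0]$ and $(\check Y_t,\check V_t)=(Y_{-t},V_{-t})$. Put $\check z_t=(1,\check Y_t)^\top$,
\[
\check Q_t=\int_0^t\check z\check z^\top ds,\qquad\check R_t=\int_0^t\check z\,d\check Y+(0,t)^\top,\qquad k_t=\check Q_t^{-1}\check R_t.
\]
For $J=[-t,0]$, It\^o's formula gives $(-\bar Y_J,1)\check R_t=-S_J$. Hence $2\zeta_t=\check R_t^\top\check Q_t^{-1}\check R_t+|\check V_t|^2/t$, and the second coordinate of $k_t$ is $-S_J/I_J$. Furthermore,
\[
d\big(\tfrac12\check R^\top\check Q^{-1}\check R\big)=k^\top d\check R-\tfrac12(k^\top\check z)^2dt+\tfrac12\check z^\top\check Q^{-1}\check z\,dt ,
\]
where $\check z_t^\top\check Q_t^{-1}\check z_t=1/t+(Y_{-t}-\bar Y_J)^2/I_J$. Treating $|\check V_t|^2/(2t)$ in the same way, we find that $e^{\zeta_t}-\int_1^te^{\zeta_s}D_s\,ds$, $t\ge1$, is a local martingale, with
\[
D_t=\frac p{2t}+\frac{(Y_{-t}-\bar Y_J)^2}{2I_J}-\frac{S_J}{I_J}.
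\]
By Brownian scaling, $(tD_t,(\zeta_{st})_{0<s\le1})$ has the law of $(D_-,(\zeta[1-s,1])_{0<s\le1})$.

Let $\varsigma=\inf\{t\ge1:\zeta_t\ge y\}$ and $q\ge0$. On $\{\varsigma>1\}$ the local martingale stopped at $\min(\varsigma,e^q)$ is dominated by the integrable variable $e^y(1+\int_1^{e^q}|D_t|dt)$. Optional stopping yields
\begin{equation}\label{stop}
e^y\,\P(1<\varsigma\le e^q)=\int_1^{e^q}\E[e^\zeta D_-;E_{1/t}]\,\frac{dt}t+O\big(\E[e^\zeta;\zeta<y]\big).
\end{equation}
Also $\P(\varsigma=1)\le\sum_{j\ge0}e^{-y-j}\E[e^\zeta;\zeta<y+j+1]$. By Proposition~\ref{expmom},
\begin{equation}\label{tail}
\P(\varsigma\le e^q)=(1+o(1))\,q\lambda_1(y)\quad\text{uniformly in }1\le q\le y^3 .
\end{equation}
For $\zeta[0,t]$ the same calculation applies without the term $(0,t)^\top$, and $D_-$ is replaced by $D_+\ge0$. The integrand in \eqref{stop} is then at most $\E[e^\zeta D_+;\zeta<y]$. So the crossing probability up to $e^H$ is $o((H+1)\lambda_1(y))$, which proves the second assertion.

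For the first assertion put $t_i=\exp(i(y^3+y^2))$, $s_i=t_ie^{-y^2}$ and $N=\lfloor H/(y^3+y^2)\rfloor$. Call $[t_i,s_{i+1}]$, $0\le i<N$, the blocks; each has logarithmic length $y^3$. By scaling and \eqref{tail}, a crossing in $[1,e^H]$ outside the blocks has probability $O((Ny^2+y^3)\lambda_1(y))=o(1)$.

On the $i$th block replace $\zeta[-t,0]$ by $\zeta[-t,-s_i]$. The new block maxima depend on increments over disjoint intervals, so they are independent. On a window $r\le t\le2r$ with $r\ge t_i$, the error is $O_*(\sqrt{s_i/r})$, by \eqref{pert} and Lemma~\ref{mom} with $J_0=[-r,-r/2]$ and $J_1=[-2r,0]$. Summing over windows, the error on a block is $O_*(e^{-y^2/2})$. It therefore exceeds $1/y$ with probability $O(ye^{-y^2/2})$, which is $o(\lambda_1(y))$ and remains negligible after multiplication by $N=O(e^y)$. Since $\lambda_1(y+O(1/y))\sim\lambda_1(y)$, the probability in question equals
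\[
\big(1-(1+o(1))y^3\lambda_1(y)\big)^N+o(1)=\exp(-H\lambda_1(y))+o(1).\qedhere
\]
\end{proof}

We now couple $Z$ with its limits below and above the relaxation time. We write $W(J)$ for the increment of $W$ over $J$.

\begin{proposition}\label{couple}
Let $\theta=\theta_T\in\Theta_T$. For each $T$ there are, on an enlarged probability space, standard Brownian motions $(Y,V)$ in $\R^p$ and $W$ in $\R^d$ on $[0,T]$ such that, for $J=[0,t]$ and for $J=[T-t,T]$,

{\rm(a)} $Z(J)=2\zeta(J)+o_P(1)$ uniformly in $\omega\le t\le m/\omega$;

{\rm(b)} $Z(J)=|W(J)|^2/t+o_P(1)$ uniformly in $m\omega\le t\le T/\omega$.

\noindent Moreover, $W$ is independent of the increments of $(Y,V)$ on $[T-m/\omega,T]$.
\end{proposition}

\begin{proof}
If a range is empty, we take the corresponding Brownian motion independent of everything else. There are $O(\log T)$ windows, so it suffices to bound the expected error on each by $C\omega^{-1/8}$. For a window $r\le t\le2r$, let $J_0$ and $J_1$ be the smallest and the largest of the intervals $J$.

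(a) Here $m\ge\omega^2$, so the model has an intercept. After a rotation, $\varphi=(1,\psi^\top)^\top$, where $\psi$ has mean zero. The vectors $\int_{j-1}^j\varphi\,dB$ are independent and standard normal. Interpolate their partial sums by independent Brownian bridges to obtain $(Y,V)$. Then
\[
\sup_{t\in J_1}\Big|\int_0^t\varphi\,dB-(Y_t,V_t)\Big|=O_*(r^{1/4}),
\]
and the first coordinate of the integral is $B_t$. Let $t_0$ be the left endpoint of $J_1$, and use the regressor $(\varphi/\sqrt r,(X-X_{t_0})/r)$. All the following bounds are uniform in $J$.

By \eqref{loc}, replacing $X-X_{t_0}$ by $B-B_{t_0}$ changes $R(J)$ and $Q(J)$ by $O_*(\omega^{-1/2})$. We have $\int_J\varphi\varphi^\top dt=|J|\Id+O(1)$. Since $\psi$ has a bounded primitive, integration by parts gives $\int_J\psi\,(B-B_{t_0})dt=O_*(\sqrt r)$. Finally, $\int_J(B-B_{t_0})dB$ is half the increment of $(B_t-B_{t_0})^2-t$ over $J$. In this expression and in the remaining entries we can replace $B$ by $Y$, and $\int\psi\,dB$ by $V$, at a standardized cost of $O_*(\omega^{-1/4})$. The resulting vector and block diagonal matrix have the quadratic form $2\zeta(J)$. Lemma~\ref{mom} and \eqref{pert} prove (a).

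(b) Here $m\le T/\omega^2$, so $1\le\alpha m\le K$. The process $U=\xi-\bar L/\alpha$ solves $dU=-\alpha U dt+dB$, with $|U_0|\le C\sqrt m$. Let $h^\perp$ be the component of $h+\bar L/\alpha$ orthogonal to $\varphi$ in $L^2[0,1]$, extended periodically. Its norm is bounded on $\Theta_T$, with or without an intercept. Put $v_0=1/(2\alpha)+\|h^\perp\|^2$, which is of order $m$, and use the regressor $(\varphi,(U+h^\perp)/\sqrt{v_0})$. We claim that for any $J\subset[0,T]$ with $|J|\ge m$,
\begin{equation}\label{brack}
\mathcal E_J:=\sup_{J'\subset J}\big\|Q(J')-|J'|\Id\big\|=O_*(\sqrt{m|J|}).
\end{equation}
Indeed, $|\E U_t|\le C\sqrt me^{-\alpha t}$ and $|\E U_t^2-1/(2\alpha)|\le Cme^{-\alpha t}$, while $|\operatorname{Cov}(U_s^j,U_t^j)|\le Cm^je^{-\alpha|t-s|}$ for $j=1,2$. This gives the bound for $J'=J$ in $L^2$. It extends to all $L^k$, because the entries are Gaussian polynomials of degree at most two. Dyadic chaining down to length $m$, and monotonicity of $Q$ below that length, give \eqref{brack}.

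Divide $[0,T]$ into cells by the points $mj^2$ and $T-mj^2$, where $j\ge0$ and $mj^2\le T/3$. We use the standard device of stopping a martingale and completing its bracket with independent noise. For a cell $J=[t_0,t_1]$, let $\varsigma$ be the first $t\in J$ with $\|Q[t_0,t]\|=|J|$, or $t_1$ if there is none. With a new independent standard normal vector $\mathsf n_J$, put
\[
W(J)=R[t_0,\varsigma]+\big(|J|\Id-Q[t_0,\varsigma]\big)^{1/2}\mathsf n_J .
\]
For the last cell $[T-m,T]$ put $W(J)=\sqrt m\,\mathsf n_J$ instead. The process $\exp(iu^\top R[t_0,t]+\frac12u^\top Q[t_0,t]u)$, stopped at $\varsigma$, is a bounded martingale. Hence $W(J)$ has the law $N(0,|J|\Id)$ given the past. These vectors are thus independent, and interpolation by independent bridges yields a Brownian motion $W$. It involves $B$ only up to time $T-m$, which gives the asserted independence.

We have $t_1-\varsigma\le\mathcal E_J$, so both $Q[\varsigma,t_1]$ and $|J|\Id-Q[t_0,\varsigma]$ have norm at most $2\mathcal E_J$. The errors $W(J)-R(J)$ are therefore martingale differences with second moments $O(\sqrt{m|J|})$, and this is also true for the last cell. The $j$th cell from either end has length less than $2mj$. By Doob's inequality, the largest partial sum of errors over the first $k$ cells from either end has $L^2$ norm $O(\sqrt m\,k^{3/4})$. The largest oscillation of $R$ or $W$ within these cells is $O_*(\sqrt{mk}\,k^{1/4})$, which is of the same order.

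Taking $k$ of order $\sqrt{r/m}$, we see that on the window $\sup|R(J)-W(J)|/\sqrt r$ has $L^2$ norm $O((m/r)^{1/8})=O(\omega^{-1/8})$. Now (b) follows from \eqref{brack}, \eqref{pert} and Lemma~\ref{mom} with $v=rv_0$.
\end{proof}

\begin{proof}[Proof of Theorem 1]
As $G$ has a continuous law, it suffices to consider a fixed $x$ and an arbitrary sequence $\theta_T\in\Theta_T$. Put $y=(b_T(\alpha)+x)/2$. Then $y\sim\ell$, and the definition of $b_T(\alpha)$ gives
\begin{equation}\label{cal}
2\lambda_0(y)\log T+\lambda_1(y)\log m\longrightarrow2e^{-x/2}.
\end{equation}
Let $t=\min(\tau,T-\tau)$. The values $t\in[2,T/2]$ outside $[\omega,m/\omega]\cup[m\omega,T/\omega]$ are covered by $O(\ell^2)$ windows. By \eqref{rep} and \eqref{win}, the supremum of $\Lambda_T$ over the corresponding $\tau$ is $o_P(\ell)$ and can be ignored.

For the other $\tau$, \eqref{long} gives $\Lambda_T(\tau)=Z(J)+o_P(1)$ uniformly, where $J$ is the shorter of $[0,\tau]$ and $[\tau,T]$. Proposition~\ref{couple} replaces these statistics by four Brownian suprema. That of $\zeta[0,t]$ is negligible by Proposition~\ref{ur}. The other three are independent. With $H_1=\log^+(m/\omega^2)$ and $H_0=\log^+(T/(m\omega^2))$, Proposition~\ref{ur} and \eqref{de} show that none of them reaches the level with probability
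\[
\exp\big(-H_1\lambda_1(y)-2H_0\lambda_0(y)\big)+o(1).
\]
Now $H_1=\log m+O(\ell^2)$ and $H_0=\log T-\log m+O(\ell^2)$. Moreover, $\ell^2\lambda_1(y)\to0$ and $\lambda_0(y)=o(\lambda_1(y))$. By \eqref{cal} the probability tends to $\exp(-2e^{-x/2})$. This limit is continuous in $x$, so the $o_P(1)$ errors do not affect it. The first assertion is proved.

Let $\hat m=m_T(\hat\alpha_T)$. By Lemma~\ref{crude}, $|m/\hat m-1|\le m|\hat\alpha_T-\alpha|=O_P(\sqrt{m/T})$. Along a subsequence with $m/T\to0$, this gives $\hat m/m\to1$ in probability. If $m/T$ stays away from zero, then $m/\hat m=O_P(1)$ and $\hat m/m\le T/m=O(1)$. In both cases $\log(\hat m/m)=O_P(1)$. Hence $b_T(\hat\alpha_T)-b_T(\alpha)=O_P(\ell^{3/2}/\log T)$, which proves the second assertion.
\end{proof}

\section{Proof of Theorem 2}
We keep the conventions of Section~3, but constants may now depend on $\theta$.

\begin{proof}[Proof of Theorem 2(a)]
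On an interval $J_1$ of length at most $2r$ with left endpoint $t_0$, where $r\ge2$, we have $(X_t-X_{t_0})/\bar L=t-t_0+O_*(\sqrt r)$ uniformly. The function $t$ has distance at least $r^{3/2}/C$ from the periodic functions in $L^2(J_0)$. Hence $I(J_0)\ge r^3/C$ outside an event of probability $O(r^{-k})$, for every $k$. Together with Lemma~\ref{mom}(i), this gives $1/I(J_0)=O_*(r^{-3})$. So Lemma~\ref{mom}(ii) applies with $v=r^3$ and $c^\top\varphi=X_{t_0}$, and \eqref{win} and \eqref{long} follow as before.

Construct $(Y,V)$ as in Proposition~\ref{couple}(a). Replacing $(X_t-X_{t_0})/\bar L$ by $t-t_0$ changes the standardized $R$ and $Q$ by $O_*(r^{-1/2})$. Integration by parts gives $\int_J(t-t_0)\psi\,dt=O(r)$ and $\int_J(t-t_0)\,d(B-Y)=O_*(r^{5/4})$. By \eqref{pert}, $Z(J)=2\zeta^\circ(J)+o_P(1)$ uniformly over the end intervals with $\omega\le|J|\le T/\omega$, where
\[
2\zeta^\circ[s,t]=\frac{(Y_t-Y_s)^2+|V_t-V_s|^2}{t-s}+\frac{12}{(t-s)^3}\Big(\int_s^t\big(u-\tfrac{s+t}2\big)dY_u\Big)^2 .
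\]
The suprema of $\zeta^\circ$ at the two ends are independent, and they have the same law by time reversal.

We repeat the proof of Proposition~\ref{ur} for $\zeta^\circ[0,t]$. The regressor is now $(1,t)^\top$, and It\^o's formula gives $D_t=(p+3)/(2t)$. We have $2\zeta^\circ[0,1]=|\mathsf n|^2$ for a standard normal vector $\mathsf n$ in $\R^d$ made of Wiener integrals. Let $\P^\vartheta$ have density $\exp(\vartheta^\top\mathsf n-|\vartheta|^2/2)$. It adds to $(Y,V)$ a nonrandom drift of $L^2$ norm $|\vartheta|$. For $E^\circ_\eta=\{\sup_{\eta\le t\le1}\zeta^\circ[0,t]<y\}$ we get
\[
\E[e^{\zeta^\circ[0,1]};E_\eta^\circ]=\Big(\frac y{2\pi}\Big)^{d/2}\int_{\R^d}\P^{\sqrt yu}(E^\circ_\eta)\,du\sim\frac{y^{d/2}}{\Gamma(d/2+1)},
\]
uniformly in $\exp(-y^3)\le\eta\le1$. Indeed, as in \eqref{tri}, the integrand tends to $1$ for $|u|^2<2$ and to $0$ for $|u|^2>2$, and it is at most $\P(|\mathsf n|>|u|-\sqrt2)$.

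So \eqref{stop} gives \eqref{tail} for $y^2\le q\le y^3$, with $\lambda_1$ replaced by
\[
\lambda^\circ(y)=\frac{p+3}2\,\frac{y^{d/2}e^{-y}}{\Gamma(d/2+1)}=\frac{p+3}{p+1}\,\lambda_0(y).
\]
The blocking argument uses only this range of $q$ and is unchanged. As in the proof of Theorem~1, we obtain $\P(M_T\le2y)=\exp(-2\lambda^\circ(y)\log T)+o(1)$ for $2y=b_T+O(1)$. This is the assertion.
\end{proof}

For part (b) put $\beta=-\alpha$ and
\[
N_t=\sqrt{2\beta}\int_0^te^{-\beta(t-s)}dB_s,\qquad\Psi_T(\tau)=Z_\varphi[0,\tau]+Z_\varphi[\tau,T]-Z_\varphi[0,T].
\]
By Doob's inequality, \eqref{win} holds for $Z_\varphi$. In particular, all the statistics $Z_\varphi$ that occur are $o_P(\log T)$ uniformly.

Up to a term $O(e^{-\beta t})$, the process $N$ is a stationary Ornstein-Uhlenbeck process $e^{-\beta t}W(e^{2\beta t})$, with $W$ a real Brownian motion. For the stationary process, Pickands' tail estimate (see \cite[Chapter 12]{LLR}) and a union bound give
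\begin{equation}\label{pick}
\P\Big(\sup_JN^2>x\Big)\le C(1+|J|)\sqrt x\,e^{-x/2},\qquad x\ge1 .
\end{equation}

\begin{lemma}\label{expl}
Uniformly in $\min(\tau,T-\tau)\ge T^{1/4}$ we have $\Lambda_T(\tau)=\Psi_T(\tau)+N_\tau^2+o_P(1)$. The supremum of $\Lambda_T$ over the other $\tau\in[2,T-2]$ is at most $(\frac12+o_P(1))\log T$.
\end{lemma}

\begin{proof}
In this proof the constants in $O(\cdot)$ are random, almost surely finite and independent of $T$. Write $X_t=e^{\beta t}\Xi_t$, with $\Xi_t=X_0+\int_0^te^{-\beta s}(L\,ds+dB_s)$. The limit $\Xi$ of $\Xi_t$ is a nondegenerate normal variable, so $\Xi\ne0$. We have $X_t=\Xi e^{\beta t}+O(1+t)$, and integration by parts gives
\[
\int_0^tX\,dB=\Xi\int_0^te^{\beta s}dB_s+O(1+t^2).
\]
Let $J=[s,t]$ with $|J|\ge2$, and put $k_t=\sqrt{2\beta}\,e^{-\beta t}/\Xi$. Then $k_t\int_JX\varphi\,du=O(1)$. In the notation of \eqref{split}, it follows that
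\begin{align*}
k_tS(J)&=N_t-e^{-\beta|J|}N_s+O\big(t^2e^{-\beta t}+\sqrt{Z_\varphi(J)/|J|}\big),\\
k_t^2I(J)&=1+O(1/|J|).
\end{align*}
Also $N_t^2+Z_\varphi[0,t]=O(\log t)$ for $t\ge2$. So $S^2/I$ on $[0,\tau]$ equals $N_\tau^2+o(1)$ as $\tau\to\infty$. On $[\tau,T]$ it equals $N_T^2+o_P(1)$, uniformly in $0\le\tau\le T-T^{1/4}$. The two terms $N_T^2$ cancel in \eqref{rep}, which proves the first claim.

For $\tau\le T-2$ we have $k_T^2I[\tau,T]\ge k_T^2I[T-2,T]$. The right side converges to a positive constant, because $e^{\beta t}$ does not agree on $[0,2]$ with a function of period one. Since $\sup_{\tau\le T}e^{-\beta(T-\tau)}|N_\tau|=O_P(1)$, we get $Z[\tau,T]=o_P(\log T)$ uniformly. Thus $\Lambda_T(\tau)\le N_\tau^2+o_P(\log T)$ on $[2,T-2]$, and \eqref{pick} gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem 2(b)]
By Lemma~\ref{expl} it suffices to study the supremum of $\Psi_T+N^2$ over $\min(\tau,T-\tau)\ge T^{1/4}$, and there we may take $N$ stationary.

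Consider the part of this range where $2^{-k-1}T\le\min(\tau,T-\tau)\le2^{-k}T$. On it, $\sup\Psi_T>k/2$ has probability $O(k^{-2})$. By \eqref{pick}, $\sup N^2>b_T'-k$ has probability $O(2^{-k}e^{k/2})$. Both bounds are summable. So, with probability $1-O(1/k_0)$, we have $\Psi_T+N^2\le b_T'-k_0/2$ on all these parts with $k\ge k_0$. It is therefore enough to treat $\tau/T\in[\varepsilon,1-\varepsilon]$ and then let $\varepsilon\to0$.

The Gaussian martingales $T^{-1/2}\int_0^{sT}\varphi\,dB$ converge weakly to a standard Brownian motion. Hence $\Psi_T(sT)$ converges in $C[\varepsilon,1-\varepsilon]$ to $\chi(s)=|W^0(s)|^2/(s(1-s))$. By \eqref{de} in dimension one,
\[
\P\Big(\sup_{sT\le\tau\le s'T}N_\tau^2\le b_T'+x\Big)\to\exp\big(-2(s'-s)e^{-x/2}\big),\qquad s<s'.
\]
The maxima over the cells of a fixed partition of $[\varepsilon,1-\varepsilon]$ are asymptotically independent, because $N$ is strongly mixing and gaps of length $\sqrt T$ are negligible by \eqref{pick}.

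These maxima are also asymptotically independent of the martingales. Indeed, the covariance of $N_\tau$ and $T^{-1/2}\int_0^{sT}\varphi\,dB$ is $O(T^{-1/2})$ uniformly. Subtract from $N$ its regression on finitely many such vectors, taken at distinct $s>0$. This makes $N$ independent of them. It changes $N$ uniformly by $O_P(T^{-1/2})$, and hence the maxima of $N^2$ by $o_P(1)$.

Now bound $\Psi_T$ on each cell by its minimum and its maximum, and refine the partition. We obtain
\[
\P\Big(\sup_{\varepsilon T\le\tau\le(1-\varepsilon)T}(\Psi_T(\tau)+N^2_\tau)\le b_T'+x\Big)\to\E\exp\Big(-2e^{-x/2}\int_\varepsilon^{1-\varepsilon}e^{\chi(s)/2}ds\Big).
\]
By the law of the iterated logarithm, $\int_0^1e^{\chi(s)/2}ds<\infty$ almost surely. Letting $\varepsilon\to0$ gives the distribution function of the stated limit.
\end{proof}

\end{document}
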